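\documentclass[10pt,reqno]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\renewcommand{\b}{\mathbf}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\oPo}{\stackrel{p}{\longrightarrow}}
\newcommand{\oDo}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{\Large\bf From One Censoring Time to the Next:\\
An Elementary Proof of the Limit Theorems\\ for Factorial Survival Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dobler and Pauly showed that the Kaplan-Meier estimators of concordance effects in factorial designs are asymptotically normal, and that a wild bootstrap consistently calibrates the resulting tests, even for tied data. We give a self-contained proof of these results in which no stochastic process has to converge. Cutting the time axis at the censoring times turns the error of a Kaplan-Meier integral into a finite sum of uncorrelated terms and a negligible boundary term. One variance formula for this sum yields consistency, the normal limit and the bound on the nonlinear remainder. The only probabilistic limit theorems needed are the law of large numbers and the classical central limit theorem. Ties require no separate argument, and the bootstrap multipliers need two moments instead of four.
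\end{abstract}

\section{Motivation and Introduction}

In a factorial trial with a survival endpoint, one would like to quantify main and interaction effects without a model for the hazards. For this purpose \citet{DP} carried the unweighted effects of \citet{BKPP} over to right-censored and possibly tied data. Their main result is that the estimated effects are asymptotically normal and that a multiplier bootstrap reproduces the null distribution of the associated test statistic (their Theorems~1--3). The methodology has since been extended to dependent censoring \citep{EDDM}.

These statements concern a vector of fixed dimension, but their proof passes through function spaces. It quotes the weak convergence of the Kaplan-Meier process \citep{BC,Gill80}, the Hadamard differentiability of the tie-adjusted Wilcoxon functional \citep{DPtwo}, the functional delta-method \citep{VW}, and a conditional functional limit theorem for the wild bootstrap under ties \citep{Dobler17}. Nearly all of the work lies in these four results.

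One could start instead from the central limit theorem for Kaplan-Meier integrals. \citet{Stute} proved it by an expansion into independent terms and several remainders. \citet{Akritas} obtained it under weaker conditions, combining the continuous-time martingale methods of \citet{Gill80,Gill83} with identities of \citet{EJ}; see \citet{FR} for double integrals. This route rests on stochastic calculus, and the bootstrap remains to be treated.

The present paper proves all three theorems of \citet{DP} from first principles. Between two consecutive censoring times, the Kaplan-Meier estimator is a multiple of the ordinary empirical distribution of the subjects at risk. We split the integrand into pieces adapted to these intervals, so that each piece contributes a weighted sum of conditionally independent, centered variables. The resulting mean square bound is uniform over bounded integrands. It therefore also applies when the integrand is the estimation error of another group, which makes a differentiability argument unnecessary. The bootstrap statistic is a finite weighted sum of the multipliers and is handled by Lindeberg's theorem.

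Several ingredients are classical. Fixing the censoring times and viewing the estimator as a product of binomial proportions goes back to \citet{KM}, and \citet{Meier} studied large samples under fixed censoring. The equal masses of the subjects at risk appear in the redistribution algorithm of \citet{Efron}. The variance identity \eqref{eq:dv} below is a form of the identities of \citet{RW} and \citet{EJ}. The closest earlier proof known to us is that of \citet{Akritas}: our sum \eqref{eq:sum} is a finite counterpart of the stochastic integral used there. What we contribute is the argument that leads from this finite sum to the complete set of limit theorems.

Section~\ref{sec:mod} describes the model and states the central limit theorem. Sections~\ref{sec:test} and~\ref{sec:wbs} treat the test statistic and its bootstrap version, and Section~\ref{sec:dis} compares the proof with the earlier ones. The theorems are numbered as in \citet{DP}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:cov} matches our covariance formula with the original one.

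\section{The set-up}\label{sec:mod}

Consider $d\ge2$ groups with mutually independent, positive survival times $T_{ik}$ and censoring times $C_{ik}$, $i=1,\dots,d$, $k=1,\dots,n_i$, whose laws depend only on $i$. We take the survival times to be already truncated at a horizon $\tau\in(0,\infty)$, so that $T_{ik}\le\tau$. The data are $X_{ik}=T_{ik}\wedge C_{ik}$ and $\delta_{ik}=1\{T_{ik}\le C_{ik}\}$. Put
\[
F_i(t)=P(T_{i1}\le t),\qquad S_i=1-F_i,\qquad g_i(t)=P(C_{i1}\ge t).
\]
None of these functions has to be continuous. We identify a finite signed measure on $(0,\tau]$ with its distribution function. Further, $f_-$ denotes the left-continuous version of $f$, $f^\pm=(f+f_-)/2$, and $\|\cdot\|$ is the supremum norm.

Limits are taken as $N=\sum_i n_i\to\infty$ with $n_i/N\to\lambda_i\in(0,1)$. We assume throughout that
\begin{equation}\label{eq:ass}
s_i:=P(T_{i1}=\tau)>0\qquad\text{and}\qquad\int_{(0,\tau)}\frac{\mathrm dF_i}{g_i}<\infty,\qquad i=1,\dots,d.
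\end{equation}
The first condition follows from the assumption of \citet{DP} that the untruncated times exceed $\tau$ with positive probability. The second is familiar from \citet{Gill83} and \citet{Ying} and holds, for example, if $P(C_{i1}\ge\tau)>0$. It is implicit in \citet{DP} and costs no generality, since it is equivalent to the finiteness of their asymptotic covariance matrix (Appendix~\ref{app:cov}).

The number of subjects at risk at time $u$, and the number of those among them who survive $u$, are
\[
Y_i(u)=\#\{k:T_{ik}\ge u,\ C_{ik}\ge u\},\qquad B_i(u)=\#\{k:T_{ik}>u,\ C_{ik}\ge u\}.
\]
For $t<\tau$ the Kaplan-Meier estimator is $\wh S_i(t)=\prod_{u\le t}B_i(u)/Y_i(u)$, the product being over the distinct uncensored observation times. In accordance with the truncation, $\wh S_i(\tau)=0$. Thus $\wh F_i=1-\wh S_i$ is a probability distribution on $(0,\tau]$. Its error is denoted by $D_i=\wh F_i-F_i$. Finally, define a finite measure $K_i$ on $(0,\tau)$ and the usual covariance function by
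\[
\mathrm dK_i=\frac{\mathrm dF_i}{S_iS_{i-}g_i},\qquad \Gamma_i(r,t)=S_i(r)S_i(t)K_i(r\wedge t).
\]

The following one-sample lemma is the core of the paper. Part (c) is the bounded case of the known central limit theorem for Kaplan-Meier integrals; we prove it anew together with the other two parts.

\begin{lemma}\label{lem:one}
There is a constant $c$, depending only on $F_i$ and $g_i$, such that for all bounded Borel functions $f$ on $(0,\tau]$:
\begin{itemize}
\item[(a)] $n_i\,E\big(\int f\d D_i\big)^2\le c\,\|f\|^2$ for every $n_i\ge1$;
\item[(b)] $E\|D_i\|^2\to0$;
\item[(c)] $\sqrt{n_i}\int f\d D_i\oDo \mathcal N\big(0,\int b_f^2\d K_i\big)$, where $b_f(u)=\int_{(u,\tau]}(f-f(u))\d F_i$.
\end{itemize}
\end{lemma}

The pairwise effects and the \emph{concordance effects} are
\[
w_{ji}=-\int S_i^\pm\d S_j=\int F_j^\pm\d F_i,\qquad p_i=\frac1d\sum_{j=1}^d w_{ji}.
\]
They are collected in vectors $\b w$ and $\b p$, and inserting the Kaplan-Meier estimators gives $\wh{\b w}$ and $\wh{\b p}$. With $\b F=(F_1,\dots,F_d)'$, $\bar F=d^{-1}\sum_jF_j$ and the $i$th unit vector $\b e_i$, define the $\mathbb R^d$-valued measures
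\[
\bs\nu_i=\b e_i\bar F-d^{-1}\b F,\qquad i=1,\dots,d.
\]

\begin{thm}\label{thm:p}
The vector $\sqrt N(\wh{\b w}-\b w)$ has a centered normal limit distribution, and
\begin{equation}\label{eq:V}
\sqrt N(\wh{\b p}-\b p)\oDo\b Z\sim\mathcal N(\b 0,\b V),\qquad
\b V=\sum_{i=1}^d\frac1{\lambda_i}\iint\Gamma_i^{\pm\pm}\d\bs\nu_i\d\bs\nu_i'.
\end{equation}
Here $\Gamma_i^{\pm\pm}$ results from applying $\pm$ in each of the two arguments.
\end{thm}

\section{The Test Statistic}\label{sec:test}

To estimate $\b V$, introduce the Greenwood weights
\[
\wh\gamma_{ik}=\frac{n_i\,\delta_{ik}}{\sqrt{Y_i(X_{ik})B_i(X_{ik})}}
\qquad\text{and}\qquad
\wh K_i(t)=\frac1{n_i}\sum_{k=1}^{n_i}\wh\gamma_{ik}^2\,1\{X_{ik}\le t\}.
\]
We set $\wh\gamma_{ik}=0$ if $B_i(X_{ik})=0$, which includes the case $X_{ik}=\tau$. The estimator $\wh{\b V}_N$ of \citet{DP} is obtained from \eqref{eq:V} on replacing $\lambda_i$, $S_i$, $\bs\nu_i$ and $K_i$ by $n_i/N$, $\wh S_i$, the plug-in version $\wh{\bs\nu}_i$ and $\wh K_i$.

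We analyze it through one score per subject. Let
\begin{equation}\label{eq:b}
\b b_i(u)=\int(S_i1_{[u,\tau]})^\pm\d\bs\nu_i,
\qquad
\gamma_{ik}=\frac{\delta_{ik}}{(g_i\sqrt{S_iS_{i-}})(X_{ik})},
\end{equation}
with $\gamma_{ik}=0$ if $X_{ik}=\tau$, and let $\wh{\b b}_i$ be the plug-in version of $\b b_i$. The scores and their estimates are
\[
\bs\psi_{ik}=\gamma_{ik}\b b_i(X_{ik}),\qquad \wh{\bs\psi}_{ik}=\wh\gamma_{ik}\wh{\b b}_i(X_{ik}).
\]

\begin{lemma}\label{lem:score}
We have $\b V=\sum_i\lambda_i^{-1}E(\bs\psi_{i1}\bs\psi_{i1}')$ and $E|\wh{\bs\psi}_{i1}-\bs\psi_{i1}|^2\to0$ for each $i$. Moreover, $\wh{\b V}_N\oPo\b V$.
\end{lemma}

For a contrast matrix $\b C$, let $\b T=\b C'(\b C\b C')^+\b C$ be the orthogonal projection onto its row space. The hypothesis $\b C\b p=\b 0$ is tested with the ANOVA-type statistic
\[
Q_N=\frac{N\,\wh{\b p}'\b T\wh{\b p}}{\tr(\b T\wh{\b V}_N)},
\]
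which is called $F_N(\b T)$ in \citet{DP}. Such quotients are set to zero if the trace vanishes.

\begin{thm}\label{thm:stat}
Suppose that $\tr(\b T\b V)>0$ and put $\chi=\b Z'\b T\b Z/\tr(\b T\b V)$.
\begin{itemize}
\item[(a)] If $\b C\b p=\b 0$, then $Q_N\oDo\chi$. The limit is non-negative, non-degenerate and has mean one.
\item[(b)] If $\b C\b p\ne\b 0$, then $Q_N\oPo\infty$.
\end{itemize}
\end{thm}

\section{Inference via Multiplier Bootstrap}\label{sec:wbs}

Let the multipliers $\xi_{ik}$ be i.i.d., independent of the data, with mean zero and variance one. In our notation, the resampling scheme of \citet{DP} is
\[
U_i^*(t)=\frac{\sqrt N}{n_i}\,\wh S_i(t)\sum_{k=1}^{n_i}\xi_{ik}\wh\gamma_{ik}1\{X_{ik}\le t\},\qquad
\b Z_N^*=\sum_{i=1}^d\int (U_i^*)^\pm\d\wh{\bs\nu}_i,\qquad
Q_N^*=\frac{(\b Z_N^*)'\b T\b Z_N^*}{\tr(\b T\b V_N^*)}.
\]
Here $\b V_N^*$ is defined like $\wh{\b V}_N$, with $\xi_{ik}^2\wh\gamma_{ik}^2$ in place of $\wh\gamma_{ik}^2$. The vector $\b Z_N^*$ is their $\b E_d\b W_N^*$. Their additional assumption $E(\xi_{11}^4)<\infty$ will not be needed.

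\begin{thm}\label{thm:wbs}
Suppose that $\tr(\b T\b V)>0$. Whatever the value of $\b p$, the conditional law of $Q_N^*$ given the data converges weakly, in probability, to the law of $\chi$.
\end{thm}

For $\alpha\in(0,1)$, let $c_{N,\alpha}^*$ be the conditional $(1-\alpha)$-quantile of $Q_N^*$. The validity of the tests and confidence regions follows.

\begin{cor}\label{cor:inf}
Suppose that $\tr(\b T\b V)>0$. Then $P(Q_N>c_{N,\alpha}^*)$ tends to $\alpha$ if $\b C\b p=\b 0$ and to $1$ otherwise. The ellipsoid
\[
\big\{\b x:\ N(\b C\wh{\b p}-\b x)'(\b C\b C')^+(\b C\wh{\b p}-\b x)\le\tr(\b T\wh{\b V}_N)\,c_{N,\alpha}^*\big\}
\]
covers $\b C\b p$ with probability tending to $1-\alpha$.
\end{cor}

\section{Discussion}\label{sec:dis}

Each of the four results quoted in the original proof has been replaced by an elementary step. The variance formula \eqref{eq:var} for a finite sum takes the place of the weak convergence of the Kaplan-Meier process. Hadamard differentiability and the functional delta-method are replaced by the single inequality \eqref{eq:rem}. The functional limit theorem for the wild bootstrap is replaced by the mean square convergence of one score, which also gives the consistency of both covariance estimators. In comparison with the martingale route, there are no compensators, stochastic integrals or maximal inequalities, and no martingale central limit theorem.

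The argument allows arbitrary ties among and between survival and censoring times. It also allows $P(C_{i1}\ge\tau)=0$, as long as $\b V$ is finite. It does not give weak convergence of the Kaplan-Meier process itself. That stronger property matters for confidence bands, but inference on concordance effects does not require it.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

Small risk sets are controlled by a standard bound. If $B\sim\mathrm{Bin}(m,q)$ with $q>0$, then
\begin{equation}\label{eq:bin}
E\Big[\Big(\frac{m+1}{B+1}\Big)^r\Big]\le\frac{r!}{q^r},\qquad r=1,2,\dots
\end{equation}
Indeed, $(\frac{m+1}{k+1})^r\binom mk\le r!\binom{m+r}{k+r}$, because $k+l\le l(k+1)$ for $l\ge1$. Multiplying by $q^k(1-q)^{m-k}$ and summing over $k$ gives \eqref{eq:bin}.

We drop the index $i$ whenever only one group is involved. By \eqref{eq:ass}, $g(u)>0$ for $F$-almost all $u<\tau$, and only such $u$ need to be considered.

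\subsection*{Proof of Lemma~\ref{lem:one}}

We may assume $\|f\|\le1$. Note that $S\ge s$ on $[0,\tau)$ and that $Y(u)\sim\mathrm{Bin}(n,S(u-)g(u))$.

\medskip\noindent\textbf{Splitting the integrand.}
Put $f_\tau=f$ and, for $0\le t<\tau$,
\[
f_t(x)=\begin{cases}f(x),&x\le t,\\ A(t)/S(t),&x>t,\end{cases}
\qquad\text{where } A(t)=\int_{(t,\tau]}f\d F .
\]
Then $f_t(T_1)$ is the conditional expectation of $f(T_1)$ given $T_11\{T_1\le t\}$, and these $\sigma$-fields increase with $t$. Hence, for $r\le t$,
\[
\int(f_t-f_r)\d F=0,\qquad\int(f_t-f_r)^2\d F=v(t)-v(r),\qquad\text{where } v(t)=\int f_t^2\d F.
\]
For $t<\tau$ we have $v(t)=\int_{(0,t]}f^2\d F+A(t)^2/S(t)$; in particular $v(\tau-)=v(\tau)$. The product rule, together with $A_-=A+f\,(S_--S)$ and $b_f=A-fS$, gives on $(0,\tau)$
\begin{equation}\label{eq:dv}
\mathrm dv=\Big(f^2+\frac{A^2}{SS_-}-\frac{(A+A_-)f}{S_-}\Big)\d F=\frac{b_f^2}{SS_-}\d F\le4\d F.
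\end{equation}
So the variance in (c) equals $\sigma^2:=\int g^{-1}\d v\le4\int_{(0,\tau)}g^{-1}\d F$.

\medskip\noindent\textbf{A finite sum.}
Fix a non-random, left-continuous step function $h$ on $(0,\tau]$ with finitely many steps. It will approximate $1/g$ in the proof of (c); for (a) one may take $h=0$. Let $0=t_0<\dots<t_J=\tau$ consist of $0$, $\tau$, the jump points of $h$ and all censoring times $C_k<\tau$, whether observed or not. Define
\[
\varphi_j=f_{t_j}-f_{t_{j-1}},\qquad R_j=\{k:X_k>t_{j-1}\},\qquad
W_j=\frac{\wh S(t_{j-1})}{|R_j|},\qquad M_j=\sum_{k\in R_j}\varphi_j(T_k),
\]
with $W_j=0$ if $R_j$ is empty. No censoring time lies in $(t_{j-1},t_j)$, so $R_j=\{k:T_k>t_{j-1},\,C_k\ge t_j\}$. If $R_j\ne\emptyset$, the Kaplan-Meier product therefore telescopes:
\begin{equation}\label{eq:tel}
\wh S(t)=W_j\cdot\#\{k\in R_j:T_k>t\},\qquad t_{j-1}\le t\le t_j.
\end{equation}
Since $\varphi_j$ vanishes on $(0,t_{j-1}]$ and is constant on $(t_j,\tau]$, it follows that $\int\varphi_j\d\wh F=W_jM_j$. Let $\zeta$ be the largest $t_j$ with $R_j\ne\emptyset$. Summing up to $\zeta$ and using $f_0\equiv\int f\d F$, we obtain
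\begin{equation}\label{eq:sum}
\int f\d D=\sum_{j=1}^JW_jM_j+\rho,\qquad\rho=\int(f-f_\zeta)\d\wh F.
\end{equation}
If $\zeta=\tau$, then $\rho=0$. Otherwise $Y=0$ on $(\zeta,\tau]$, and $\wh F$ puts all of its mass beyond $\zeta$ at $\tau$. In that case $|\rho|\le|f(\tau)-A(\zeta)/S(\zeta)|\le2F((\zeta,\tau))/S(\zeta)\le2$. In both cases $\rho^2\le4s^{-1}\int_{(0,\tau)}1\{Y=0\}\d F$, whence
\begin{equation}\label{eq:rho}
nE\rho^2\le\frac4s\int_{(0,\tau)}n(1-sg)^n\d F.
\end{equation}
The integrand is at most $1/(sg)$ and tends to zero. By \eqref{eq:ass}, the right-hand side is bounded in $n$ and tends to zero.

\medskip\noindent\textbf{The variance formula.}
Condition on $C_1,\dots,C_n$, which fixes the grid, and let $\mathcal F_j$ be generated by the variables $T_k1\{T_k\le t_j\}$, $k\le n$. Given $\mathcal F_{j-1}$, both $R_j$ and $W_j$ are known, and the $T_k$ with $k\in R_j$ are independent draws from $F$ conditioned on $(t_{j-1},\tau]$. Thus $M_j$, which is $\mathcal F_j$-measurable, has conditional mean zero and conditional variance $|R_j|\,(v(t_j)-v(t_{j-1}))/S(t_{j-1})$. For bounded $\mathcal F_{j-1}$-measurable coefficients $a_j$, the terms $a_jM_j$ are consequently centered and uncorrelated. After averaging over the censoring times,
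\begin{equation}\label{eq:var}
\frac1nE\Big(\sum_ja_jM_j\Big)^2=\int_{(0,\tau)}E\bigg[\frac{a_{j(u)}^2\,|R_{j(u)}|}{n\,S(t_{j(u)-1})}\bigg]\d v(u),
\end{equation}
where $j(u)$ is the index $j$ with $t_{j-1}<u\le t_j$. We apply this formula three times.

\medskip\noindent\textbf{Parts (a) and (b).}
Take $a_j=nW_j$. As $\wh S\le1$ and $|R_{j(u)}|\ge Y(u)$,
\begin{equation}\label{eq:dom}
nW_{j(u)}^2|R_{j(u)}|\le\frac{2n}{1+Y(u)}.
\end{equation}
By \eqref{eq:bin}, the mean of the right-hand side is at most $2/(sg(u))$. So \eqref{eq:var} is at most $2\sigma^2/s^2\le8s^{-2}\int_{(0,\tau)}g^{-1}\d F$. With \eqref{eq:sum} and \eqref{eq:rho} this proves (a).

Let $q_l$ be the $l/m$-quantile of $F$, $l=1,\dots,m$. By monotonicity, $\|D\|\le1/m+\max_l(|D(q_l)|\vee|D(q_l-)|)$. Part (a), applied to indicators, yields $E\|D\|^2\le2/m^2+4mc/n$. Since $m$ is arbitrary, (b) follows.

\medskip\noindent\textbf{Part (c).}
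Put $L(u)=\#\{k:C_k\ge u\}$ and take first $a_j=h(t_j)$. Since $M_j=\sum_{k=1}^n(f_{t_j\wedge C_k}-f_{t_{j-1}\wedge C_k})(T_k)$, telescoping within each step $(r,t]$ of $h$ gives
\[
\sum_jh(t_j)M_j=\sum_{k=1}^n\eta_k,\qquad
\eta_k=\sum_{\text{steps }(r,t]}h(t)\,(f_{t\wedge C_k}-f_{r\wedge C_k})(T_k).
\]
Each $\eta_k$ is the same fixed function of $(T_k,C_k)$, so these variables are i.i.d., and they are centered. Given the censoring times, $|R_{j(u)}|$ has mean $S(t_{j(u)-1})L(u)$. Hence \eqref{eq:var} shows that $\eta_1$ has variance $\sigma_h^2=\int h^2g\d v$.

Now take $a_j=nW_j-h(t_j)$ and put $H_n(u)=a_{j(u)}^2|R_{j(u)}|/n$. On the event $\{Y(u)>0\}$, whose probability tends to one, \eqref{eq:tel} gives $W_{j(u)}=\wh S(u-)/Y(u)$. On this event, by (b) and the law of large numbers,
\[
H_n(u)\le\Big(\frac{n\wh S(u-)}{Y(u)}-h(u)\Big)^2\frac{L(u)}n\oPo\Big(\frac1{g(u)}-h(u)\Big)^2g(u).
\]
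Moreover, $H_n(u)\le4n/(1+Y(u))+2\|h\|^2$ always holds, by \eqref{eq:dom}. By \eqref{eq:bin} with $r=2$, the sequence $H_n(u)$ is uniformly integrable for fixed $u$, so $\limsup_nEH_n(u)$ is at most the displayed limit. By \eqref{eq:bin} with $r=1$, the functions $EH_n$ have the $v$-integrable majorant $4/(sg)+2\|h\|^2$. The reverse Fatou lemma in \eqref{eq:var}, combined with \eqref{eq:sum} and \eqref{eq:rho}, now yields
\[
\limsup_nE\Big(\sqrt n\int f\d D-\frac1{\sqrt n}\sum_{k=1}^n\eta_k\Big)^2\le\frac{\varepsilon_h^2}s,
\qquad\varepsilon_h^2=\int\Big(\frac1g-h\Big)^2g\d v.
\]
By the central limit theorem for the $\eta_k$, we thus have for every real $\theta$
\[
\limsup_n\Big|E\exp\Big(\mathrm i\theta\sqrt n\int f\d D\Big)-e^{-\theta^2\sigma_h^2/2}\Big|\le\frac{|\theta|\,\varepsilon_h}{\sqrt s}.
\]
The step functions are dense in $L^2(g\d v)$, and $1/g$ belongs to this space with norm $\sigma$. So $h$ can be chosen with $\varepsilon_h$ arbitrarily small. Since $|\sigma_h-\sigma|\le\varepsilon_h$, this proves (c). \qed

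\subsection*{Proof of Theorem~\ref{thm:p}}

By Fubini's theorem, $\int\mu^\pm\d\nu+\int\nu^\pm\d\mu=\mu(\tau)\nu(\tau)$ for finite signed measures $\mu,\nu$ on $(0,\tau]$. As every $D_i$ has total mass zero, bilinearity gives
\[
\wh w_{ji}-w_{ji}=\int F_j^\pm\d D_i-\int F_i^\pm\d D_j+\int D_j^\pm\d D_i,
\]
and the last term vanishes for $i=j$. For $i\ne j$, condition on group $j$ and apply Lemma~\ref{lem:one}(a) with $f=D_j^\pm$. By part (b),
\begin{equation}\label{eq:rem}
n_i\,E\Big(\int D_j^\pm\d D_i\Big)^2\le c\,E\|D_j\|^2\longrightarrow0.
\end{equation}
Up to $o_p(1)$, every linear combination of the entries of $\sqrt N(\wh{\b w}-\b w)$ is therefore a sum of $d$ independent terms covered by Lemma~\ref{lem:one}(c). The Cram\'er-Wold device gives the centered normal limit. Averaging over $j$ shows that
\[
\sqrt N(\wh{\b p}-\b p)=\sum_{i=1}^d\sqrt N\int\bs\nu_i^\pm\d D_i+o_p(1).
\]

It remains to identify the covariance matrix. For $x>u$ we have $2(\bs\nu_i^\pm(x)-\bs\nu_i^\pm(u))=\bs\nu_i((u,x])+\bs\nu_i([u,x))$. Integrating over $x$ and using Fubini's theorem,
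\begin{equation}\label{eq:twob}
\int_{(u,\tau]}\big(\bs\nu_i^\pm-\bs\nu_i^\pm(u)\big)\d F_i=\int(S_i1_{[u,\tau]})^\pm\d\bs\nu_i=\b b_i(u).
\end{equation}
By Lemma~\ref{lem:one}(c), the limit covariance matrix is thus $\sum_i\lambda_i^{-1}\int\b b_i\b b_i'\d K_i$. Finally, $\Gamma_i(r,t)=\int(S_i1_{[u,\tau]})(r)\,(S_i1_{[u,\tau]})(t)\d K_i(u)$, so that
\begin{equation}\label{eq:gram}
\iint\Gamma_i^{\pm\pm}\d\bs\nu_i\d\bs\nu_i'=\int\b b_i\b b_i'\d K_i.
\end{equation}
This is the matrix appearing in \eqref{eq:V}. \qed

\subsection*{Proof of Lemma~\ref{lem:score}}

On $(0,\tau)$ we have $P(X_1\in\mathrm du,\ \delta_1=1)=g(u)\d F(u)$. Hence $E\gamma_1^2=\int\mathrm dK<\infty$ and $E(\bs\psi_1\bs\psi_1')=\int\b b\b b'\d K$. The first claim follows from \eqref{eq:gram}.

Both $\wh\gamma_1$ and $\gamma_1$ vanish unless $\delta_1=1$ and $X_1<\tau$. Condition on $\delta_1=1$ and $X_1=u<\tau$. Then
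\[
B(u)\sim\mathrm{Bin}(n-1,S(u)g(u)),\qquad Y(u)-1\sim\mathrm{Bin}(n-1,S(u-)g(u)),
\]
so $\wh\gamma_1\to\gamma_1$ by the law of large numbers. Also $Y(u)\ge B(u)+1$, which implies $\wh\gamma_1^2\le2n^2/(B(u)+1)^2$. By \eqref{eq:bin} with $r=4$, the variables $(\wh\gamma_1-\gamma_1)^2$ are conditionally uniformly integrable, so their conditional means tend to zero. By \eqref{eq:bin} with $r=2$, these means are at most $5/(sg(u))^2$, which is integrable with respect to $g\d F$ on $(0,\tau)$. Dominated convergence gives $E(\wh\gamma_1-\gamma_1)^2\to0$.

The first equality in \eqref{eq:twob} holds for any probability distribution and any finite vector measure on $(0,\tau]$. To pass from $\b b_i$ to $\wh{\b b}_i$, first replace $\bs\nu_i$ by $\wh{\bs\nu}_i$ in its left-hand side, and then $S_i$ by $\wh S_i$ in its right-hand side. Each replacement changes the value by at most a constant times $\max_j\|D_j\|$. Thus $\|\wh{\b b}-\b b\|\oPo0$ by Lemma~\ref{lem:one}(b). Since $\wh{\b b}$ and $\b b$ are bounded by a constant,
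\[
\wh{\bs\psi}_1-\bs\psi_1=(\wh\gamma_1-\gamma_1)\,\wh{\b b}(X_1)+\gamma_1\,(\wh{\b b}-\b b)(X_1)
\]
tends to zero in $L^2$. This is the second claim.

Identity \eqref{eq:gram} holds equally for the estimated quantities, and it shows that
\begin{equation}\label{eq:Vhat}
\wh{\b V}_N=\sum_{i=1}^d\frac N{n_i^2}\sum_{k=1}^{n_i}\wh{\bs\psi}_{ik}\wh{\bs\psi}_{ik}'.
\end{equation}
By symmetry, the law of $(\wh{\bs\psi}_{ik},\bs\psi_{ik})$ does not depend on $k$. By the Cauchy-Schwarz inequality, removing the hats in \eqref{eq:Vhat} therefore causes an error that tends to zero in $L^1$. The law of large numbers completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:stat}}

Theorem~\ref{thm:p}, Lemma~\ref{lem:score} and Slutsky's lemma give, for every $\b p$,
\begin{equation}\label{eq:Qtilde}
\widetilde Q_N:=\frac{N(\wh{\b p}-\b p)'\b T(\wh{\b p}-\b p)}{\tr(\b T\wh{\b V}_N)}\oDo\chi.
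\end{equation}
If $\b C\b p=\b 0$, then $\b T\b p=\b 0$ and $Q_N=\widetilde Q_N$. Otherwise $Q_N/N\oPo\b p'\b T\b p/\tr(\b T\b V)>0$.

Diagonalizing $\b T\b V\b T$ shows that $\chi$ is distributed as a convex combination of independent $\chi_1^2$-variables. It thus has mean one, and its distribution function is continuous and strictly increasing on $[0,\infty)$. \qed

\subsection*{Proof of Theorem~\ref{thm:wbs}}

By \eqref{eq:b} and the argument for \eqref{eq:Vhat},
\[
\b Z_N^*=\sum_{i=1}^d\frac{\sqrt N}{n_i}\sum_{k=1}^{n_i}\xi_{ik}\wh{\bs\psi}_{ik},\qquad
\b V_N^*=\sum_{i=1}^d\frac N{n_i^2}\sum_{k=1}^{n_i}\xi_{ik}^2\wh{\bs\psi}_{ik}\wh{\bs\psi}_{ik}'.
\]
Let $\b Z_N^\circ$ and $\b V_N^\circ$ be the same sums without hats. The multipliers are independent, standardized and independent of the data. Lemma~\ref{lem:score} therefore gives
\[
E|\b Z_N^*-\b Z_N^\circ|^2=\sum_{i=1}^d\frac N{n_i}E|\wh{\bs\psi}_{i1}-\bs\psi_{i1}|^2\to0,
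\]
and, as before, $\b V_N^*-\b V_N^\circ\to\b 0$ in $L^1$. The law of large numbers yields $\b V_N^\circ\oPo\b V$. By Markov's inequality, for every $\varepsilon>0$,
\begin{equation}\label{eq:cond}
P\big(|\b Z_N^*-\b Z_N^\circ|+|\b V_N^*-\b V|>\varepsilon\ \big|\ \text{data}\big)\oPo0.
\end{equation}

The rest is the usual argument for multiplier sums \citep[cf.][Section~2.9]{VW}. Almost surely, $n_i^{-1}\sum_k\bs\psi_{ik}\bs\psi_{ik}'\to E(\bs\psi_{i1}\bs\psi_{i1}')$, and consequently $m_i:=n_i^{-1/2}\max_{k\le n_i}|\bs\psi_{ik}|\to0$. Given the data, the Lindeberg sum of the independent vectors $n_i^{-1/2}\xi_{ik}\bs\psi_{ik}$ is at most
\[
\Big(\frac1{n_i}\sum_{k=1}^{n_i}|\bs\psi_{ik}|^2\Big)\,E\big(\xi_{11}^2\,1\{|\xi_{11}|\,m_i>\varepsilon\}\ \big|\ \text{data}\big)\longrightarrow0.
\]
The groups are conditionally independent. By Lindeberg's theorem and Lemma~\ref{lem:score}, the conditional law of $\b Z_N^\circ$ thus converges almost surely to $\mathcal N(\b 0,\b V)$.

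Every subsequence has a further subsequence along which \eqref{eq:cond} holds almost surely for all rational $\varepsilon>0$. Along it, Slutsky's lemma shows that the conditional law of $Q_N^*$ converges almost surely to that of $\chi$. This is the asserted convergence in probability. \qed

\subsection*{Proof of Corollary~\ref{cor:inf}}

The distribution function of $\chi$ is continuous and strictly increasing on $[0,\infty)$. By Theorem~\ref{thm:wbs}, $c_{N,\alpha}^*$ therefore converges in probability to the $(1-\alpha)$-quantile of $\chi$, and \eqref{eq:Qtilde} gives $P(\widetilde Q_N\le c_{N,\alpha}^*)\to1-\alpha$. Whenever $\tr(\b T\wh{\b V}_N)>0$, this event says that the ellipsoid covers $\b C\b p$. If $\b C\b p=\b 0$, it also says that the test does not reject. Consistency of the test follows from Theorem~\ref{thm:stat}(b). \qed

\section{The Asymptotic Covariance Matrix $\b V$}\label{app:cov}

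Let $U_1,\dots,U_d$ be independent centered Gaussian processes with covariance functions $\Gamma_1,\dots,\Gamma_d$. The limit vector in Theorem~1 of \citet{DP} is $\sum_i\lambda_i^{-1/2}\int U_i^\pm\d\bs\nu_i$, and its law is $\mathcal N(\b 0,\b V)$ with $\b V$ as in \eqref{eq:V}. Inserting the definition of $\bs\nu_i$ gives the entries
\begin{align*}
V_{ij}={}&\frac{1\{i=j\}}{\lambda_i}\iint\Gamma_i^{\pm\pm}\d\bar S\d\bar S
+\frac1{d^2}\sum_{l=1}^d\frac1{\lambda_l}\iint\Gamma_l^{\pm\pm}\d S_i\d S_j\\
&-\frac1{d\,\lambda_i}\iint\Gamma_i^{\pm\pm}\d\bar S\d S_j
-\frac1{d\,\lambda_j}\iint\Gamma_j^{\pm\pm}\d\bar S\d S_i,
\end{align*}
where $\bar S=1-\bar F$. This agrees with Appendix~B of that paper.

We finally check that, given $s_1,\dots,s_d>0$, the integrability condition in \eqref{eq:ass} is equivalent to the finiteness of $\b V$. Since $s_i^2\le S_iS_{i-}\le1$ on $(0,\tau)$, the condition says that every $K_i$ is finite, which is clearly sufficient. Conversely, each coordinate of each $\bs\nu_l$ is a measure of constant sign, so all terms of $V_{ii}$ in \eqref{eq:V} are non-negative. The $i$th coordinate of $\bs\nu_i$ is $d^{-1}\sum_{j\ne i}F_j$ and has an atom at $\tau$. Hence $V_{ii}$ is at least a positive multiple of $\Gamma_i(\tau-,\tau-)=s_i^2K_i(\tau-)$, and it is finite only if $K_i$ is.

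\end{document}
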